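# Satisfied-defect, unsatisfied-cooperate on networks of large degree: A classification of the abundance of cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the "Satisfied-Defect, Unsatisfied-Cooperate" rule of Lim and Wittek, cooperation in a well-mixed population increases with the aspiration level and even with its own cost. We ask which dependences on aspiration, cost and selection intensity a network can produce instead. For the donation game with averaged payoffs, we answer this completely in the limit of large minimum degree. Outside an explicit parameter region, which begins at a selection intensity between 2.55 and 4, all networks reproduce the well-mixed equilibrium. Inside it, the abundance of cooperation is confined to the interval spanned by a period-two orbit. This interval and one mirror symmetry are the only constraints: on any compact parameter set, a single undirected, unweighted network can approximate any continuous function that obeys them. In particular, the effects of cost and aspiration can be reversed immediately beyond the critical intensity.

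## I. Introduction

Whether population structure affects cooperation depends on how individuals revise their strategies. Under imitation, the network can decide the outcome of a Prisoner's Dilemma [1]. Some experiments with humans, however, found little effect of the network [2], as did simulations of rules that ignore the payoffs of others [3].

Aspiration-led rules are a leading example. For the conventional rule, in which unsatisfied individuals switch strategy, the weak-selection condition for cooperation to prevail is the same on regular graphs as in a well-mixed population [4]. Zhou et al. extended this to all weighted graphs [5]. Stronger selection has been studied on regular graphs by pair approximation and simulation [6]. These results do not say where independence of the network ends, or what replaces it.

Lim and Wittek [7] introduced a different rule, Satisfied-Defect, Unsatisfied-Cooperate (SDUC). In well-mixed populations they found three laws. Cooperation increases with the aspiration level $A$, it increases with the cost $\rho$, and it prevails exactly when $A>(1-\rho)/2$.

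We ask which laws of SDUC belong to the rule itself and which to the well-mixed population. To this end, we determine every function of the parameters that is a locally uniform limit of the abundance of cooperation on networks whose minimum degree tends to infinity. The parameter space splits in two. In one part the network has no effect in this limit. In the other it can produce any continuous, mirror-symmetric behavior between two sharp bounds.

## II. Model Definition

A network is a connected, simple, undirected graph with $N\ge2$ individuals and minimum degree $d$. We write $s_i=1$ if individual $i$ cooperates and $s_i=0$ otherwise. The fraction of cooperators is denoted by $s_U$ in a set $U$, by $h_i$ among the neighbors of $i$, and by $X$ in the population. The averaged payoff in the donation game is $\pi_i=h_i-\rho s_i$.

Each individual revises its strategy at rate one. It then cooperates with probability $p(s_i,h_i)$, where

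$$p(s,h)=\frac1{1+e^{\beta(h-\rho s-A)}}.\tag1$$

The switching probabilities are thus $q_{D\to C}=p(0,h)$ and $q_{C\to D}=1-p(1,h)$. On a complete graph this is the process of Ref. [7] in continuous time, which has the same stationary distribution. The parameters are $\theta=(A,\rho,\beta)\in\Theta=\mathbb R\times(0,1)\times(0,\infty)$, where $\beta$ is the selection intensity.

We write $\langle g\rangle$ for a stationary mean. For a given initial distribution, we write $\langle g\rangle_T=T^{-1}\int_0^T\mathbb E\,g(s(t))\,dt$. The generator $\mathcal L$ of the process satisfies

$$|\langle\mathcal Lg\rangle_T|\le(\max g-\min g)/T.\tag2$$

We also use $[x]_\pm=\max(\pm x,0)$.

The *mirror image* of $\theta$ is $\bar\theta=(1-\rho-A,\rho,\beta)$. Since $p_{\bar\theta}(1-s,1-h)=1-p_\theta(s,h)$, every network obeys

$$\langle X\rangle(\bar\theta)=1-\langle X\rangle(\theta).\tag3$$

## III. Well-Mixed Populations and Stars

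### A. $x^*$ of a well-mixed population

Let $r(h)=q_{D\to C}+q_{C\to D}$, which lies in $(0,1)$. An individual facing a constant $h$ cooperates for a fraction $F(h)=q_{D\to C}/r$ of the time. With $\alpha=e^{-\beta\rho/2}$, we get

$$F(h)=\frac12+\frac12S\big(\beta[A+\rho/2-h]\big),\qquad S(u)=\frac{\sinh u}{\cosh u+\alpha}.\tag4$$

The function $F$ is strictly decreasing, and its unique fixed point is the well-mixed equilibrium $x^*$ of Ref. [7]. Since $F$ increases pointwise with $A$ and $\rho$, the three laws hold for every $\beta$:

$$\frac{\partial x^*}{\partial A}>0,\qquad\frac{\partial x^*}{\partial\rho}>0,\qquad x^*>\frac12\iff A>\frac{1-\rho}2.\tag5$$

### B. $\langle X\rangle$ of a star

A simple example shows that networks can break these laws. Take a star with $N-1\ge1/\rho$ leaves, and let $0<A<1-\rho$. As $\beta\to\infty$, a switch has probability of order $e^{-\beta c}$. Its resistance $c$ is $[h-A]_+$ for a defector and $[A+\rho-h]_+$ for a cooperator.

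Switches of zero resistance lead to one of two states, in which the hub is the only cooperator or the only defector. Switching the hub has resistance $A+\rho$ in the first state and $1-A$ in the second. Switching a leaf beforehand adds more than $\rho$ and saves at most $1/(N-1)$, so it does not help. The stationary distribution concentrates on the state from which the other is harder to reach [8]. Hence

$$\lim_{\beta\to\infty}\langle X\rangle=\begin{cases}1/N,&A>(1-\rho)/2,\\1-1/N,&A<(1-\rho)/2,\end{cases}\tag6$$

contrary to all three laws.

## IV. Networks of Large Degree

### A. $x_\pm$ and the critical selection intensity

Let $x_-$ and $x_+$ be the smallest and largest fixed points of $F\circ F$. They are continuous in $\theta$ and satisfy $F(x_\pm)=x_\mp$. With $\kappa=|F'(x^*)|$, we have

$$x_-=x^*=x_+\ \text{ if }\kappa\le1,\qquad x_-<x^*<x_+\ \text{ if }\kappa>1.\tag7$$

Define the critical intensity $\beta_c(\rho)$ by

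$$\beta_c=2+2e^{-\rho\beta_c/2}.\tag8$$

It decreases from $4$ to about $2.557$ as $\rho$ goes from $0$ to $1$. We have $\kappa>1$ if and only if

$$\beta>\beta_c\quad\text{and}\quad\left|A-\frac{1-\rho}2\right|<\frac{u_c}\beta+\frac{S(u_c)}2,\tag9$$

where $u_c>0$ is given by $\cosh u_c=\frac14\big[\alpha\beta+\sqrt{\alpha^2\beta^2+8\beta(1-\alpha^2)}\big]-\alpha$. Appendix A derives these facts.

### B. Bounds on $X$

**Theorem 1.** *For every compact $Q\subset\Theta$ and $\varepsilon>0$, there is $d_0$ such that every network with $d\ge d_0$ satisfies*

$$\big\langle\operatorname{dist}(X,[x_-,x_+])\big\rangle\le\varepsilon\quad\text{for all }\theta\in Q.\tag{10}$$

The proof is in Appendix B. The network may be irregular, and $N$ may be arbitrarily large compared with $d$. Wherever Eq. (9) fails, in particular for $\beta\le\beta_c$, the abundance $X$ concentrates at $x^*$ on all networks as $d\to\infty$.

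### C. Networks with a prescribed $X$

We call a function $f$ on a mirror-invariant parameter set *admissible* if it is continuous and

$$x_-\le f\le x_+,\qquad f(\bar\theta)=1-f(\theta).\tag{11}$$

**Theorem 2.** *Let $f$ be admissible on a compact mirror-invariant set $Q\subset\Theta$. For every $\varepsilon>0$ and $d_0$, there is one network with $d\ge d_0$ such that*

$$\big\langle|X-f(\theta)|\big\rangle_T\le\varepsilon\tag{12}$$

*for all $\theta\in Q$, all initial distributions, and all $T\ge(\ln N)^2$. In particular, this holds in the stationary state.*

The proof has two parts. First, define a *circuit* to be a sequence of $R\ge3$ nodes with values

$$\xi_1=x_-,\qquad\xi_2=x_+,\qquad\xi_k=F\Big(\sum_{l<k}w_{kl}\xi_l\Big)\quad(3\le k\le R).\tag{13}$$

The weights are nonnegative rational numbers, independent of $\theta$, with $\sum_lw_{kl}=1$. In Appendix C we show that for every $\varepsilon>0$, some circuit satisfies

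$$|\xi_R(\theta)-f(\theta)|\le\varepsilon\quad\text{for all }\theta\in Q.\tag{14}$$

Second, we replace each node by a block of individuals. The first two blocks form a complete bipartite graph, whose sides settle near $x_-$ and $x_+$. Degrees fall rapidly from block to block, so that influence runs almost entirely forward. The last block contains almost everyone.

We cannot control which of the first two blocks becomes the more cooperative one. The mirror symmetry of $f$ makes both outcomes give nearly the same output. Appendix D gives the details.

### D. Classification of $\langle X\rangle$

**Theorem 3.** *A function on $\Theta$ is the limit of $\langle X\rangle$, uniformly on compact sets, along some sequence of networks with $d\to\infty$ if and only if it is admissible.*

Necessity follows from Eq. (3), Theorem 1 and the continuity of $\langle X\rangle$ in $\theta$. For sufficiency, apply Theorem 2 with $\varepsilon=1/k$ and $d_0=k$ on mirror-invariant compact sets $Q_k$ that exhaust $\Theta$.

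We note three consequences.

*All three laws can be reversed as soon as $\beta>\beta_c$.* The function $f=\min\{x_+,\max\{x_-,1-x^*\}\}$ is admissible. It equals $1-x^*$ near every point with $A=(1-\rho)/2$ and $\beta>\beta_c$. There, cooperators and defectors exchange their well-mixed abundances. The effect can be large. At $\theta=(0.8,0.1,10)$, we have $x^*\approx0.757$, while $[x_-,x_+]\approx[0.141,0.9995]$.

*The majority can change arbitrarily often.* Where $x_-<1/2<x_+$ and $A\ne(1-\rho)/2$, an admissible function may oscillate about $1/2$. On a fixed network, the prevailing strategy can therefore change as many times as desired when only the cost is raised. The same is true of $A$ and of $\beta$.

*At strong selection only the symmetry remains.* Consider a compact mirror-invariant set of pairs $(A,\rho)$ with $0<A+\rho/2<1$. On this set, $x_-\to0$ and $x_+\to1$ uniformly as $\beta\to\infty$ (Appendix A). Thus any continuous, mirror-symmetric function of $(A,\rho)$ with values in $(0,1)$ can be approximated at every sufficiently large $\beta$. Conversely, Eq. (3) binds networks of every degree.

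## V. Summary and Discussion

We have classified the abundance of cooperation under SDUC in the limit of large minimum degree. The well-mixed equilibrium of Ref. [7] describes all such networks exactly where Eq. (9) fails. Where it holds, the two constraints of Eq. (11) are all that can be predicted without knowing the network. Such behavior does not require exponentially long waiting times, since $(\ln N)^2$ revisions per individual suffice in Theorem 2.

The closest results on aspiration dynamics are those of Refs. [4, 5], which concern the conventional rule to first order in $\beta$. For imitation in well-mixed populations, Wu et al. showed that the ranking of strategies can change with $\beta$ [9]. Theorem 3 instead describes the whole set of possible limits, jointly in all three parameters.

Several ingredients come from other fields. A period-two orbit also marks the uniqueness threshold of antiferromagnetic spin systems [10], beyond which the magnetization is in general hard to approximate [11]. Those results use a Gibbs distribution, whereas SDUC on a network generally lacks detailed balance. Mean-field approximations over finite times are known for networks of large degree [12]. Amplification by an unstable fixed point goes back to von Neumann [13], and Ref. [14] uses iterated constructions to approximate threshold and staircase functions. Simulating directed circuits by symmetric couplings of decreasing strength is standard for neural networks [15]. In our setting, the inputs of the circuit are the parameters of the rule itself, so all gates and their thresholds change with the input.

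Our networks are large and have very unequal degrees, and we make no claim that they are typical. The classification remains open for regular networks and for networks of small degree.

## Appendix A: Derivation of Eqs. (7)–(9)

Differentiating Eq. (4) gives

$$S'=\frac{1+\alpha\cosh u}{(\cosh u+\alpha)^2},\qquad\frac{S'''}{S'}-\frac32\Big(\frac{S''}{S'}\Big)^2=-\frac12-\frac{3(1-\alpha^2)}{2(1+\alpha\cosh u)^2}.$$

Thus $F$ has negative Schwarzian derivative. This property is preserved by composition [16], so it holds for the increasing map $\Phi=F\circ F$. At a local minimum of $\Phi'$ the Schwarzian would be nonnegative, so no such minimum exists. Hence $\Phi'$ takes the value $1$ at most twice, and $\Phi$ has at most three fixed points.

The map $F$ permutes these fixed points and reverses their order. Either $x^*$ is the only one, or they are $x_-<x^*<x_+$. In the latter case, $\Phi'=1$ somewhere in each of the two gaps. The absence of local minima then gives $\kappa^2=\Phi'(x^*)>1$ and $\Phi'(x_\pm)<1$. Conversely, $\kappa>1$ forces a fixed point on each side of $x^*$, because $\Phi(0)>0$ and $\Phi(1)<1$. This proves Eq. (7).

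When $\kappa>1$, it also follows that the iterates of $\Phi$ converge monotonically to $x_-$ from $[x_-,x^*)$, and to $x_+$ from $(x^*,x_+]$. Continuity of $x_\pm$ follows there from the implicit function theorem. When $\kappa\le1$, it follows because limits of fixed points are fixed points.

Put $u^*=\beta(A+\rho/2-x^*)$. Then

$$A-\frac{1-\rho}2=\frac{u^*}\beta+\frac{S(u^*)}2,\qquad\kappa=\frac\beta2S'(u^*).$$

The first right-hand side is odd and increasing in $u^*$. The function $S'$ strictly decreases with $|u|$ from $S'(0)=1/(1+\alpha)$. Thus $\kappa>1$ exactly when $\beta>2(1+\alpha)$ and $|u^*|<u_c$, where $\beta S'(u_c)=2$. Solving this quadratic equation for $\cosh u_c$ gives Eqs. (8) and (9).

Finally, suppose $0<2\delta\le A+\rho/2\le1-2\delta$. Since $|S(u)|\ge\tanh(|u|/2)$, we have $F(\delta)>1-\delta$ and $F(1-\delta)<\delta$ once $\beta$ is large in terms of $\delta$. Then $\Phi(\delta)<\delta$, so $x_-<\delta$ and $x_+>1-\delta$.

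## Appendix B: Derivation of Eq. (10)

We first prove an estimate that is also used in Appendix D. Let $U$ be a nonempty set of individuals and let $a\in[0,1]$. Let $\chi$ be a function of the state with values in $[0,1]$, which changes by at most $\eta$ when one individual switches. For either sign,

$$\big\langle\chi[s_U-F(a)]_\pm\big\rangle_T\le\frac1{2\sqrt{|U|}}+\frac1{r(a)}\Big(\frac\beta4\max_{j\in U}\big\langle\chi[a-h_j]_\pm\big\rangle_T+\langle|\mathcal L\chi|\rangle_T+\eta+\frac1T\Big).\tag{B1}$$

To prove it, give each $j\in U$ an auxiliary strategy $z_j$. When $j$ revises, draw a uniform $\omega\in[0,1]$. Replace $s_j$ by $\mathbf 1[\omega\le p(s_j,h_j)]$ and $z_j$ by $\mathbf 1[\omega\le p(z_j,a)]$. Start the $z_j$ independently with mean $F(a)$. At all times they remain independent of each other and keep this mean, so $\mathbb E|z_U-F(a)|\le1/(2\sqrt{|U|})$.

Let $e_j=[s_j-z_j]_\pm$. Since $-\beta/4\le\partial_hp\le0$ and $p(1,a)-p(0,a)=1-r(a)\ge0$, the joint process satisfies

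$$\mathcal Le_j=[p(s_j,h_j)-p(z_j,a)]_\pm-e_j\le\frac\beta4[a-h_j]_\pm-r(a)e_j.$$

Only revisions of $j$ change $e_j$, so $\mathcal L(\chi e_j)\le\chi\mathcal Le_j+|\mathcal L\chi|+\eta$. By Eq. (2), $r(a)\langle\chi e_j\rangle_T$ is at most the bracket in Eq. (B1). Combining this with $[s_U-F(a)]_\pm\le|U|^{-1}\sum_je_j+|z_U-F(a)|$ proves Eq. (B1).

Now let $I_k=F^k([0,1])$, where $F^k$ is the $k$th iterate. These intervals decrease to $[x_-,x_+]$, and their endpoints converge uniformly on $Q$ by Dini's theorem.

Take $\chi=1$ and $T\to\infty$ in Eq. (B1). Use the plus sign with $a=\min I_k$ and the minus sign with $a=\max I_k$. Adding the two estimates gives

$$\langle\operatorname{dist}(s_U,I_{k+1})\rangle\le|U|^{-1/2}+K\max_j\langle\operatorname{dist}(h_j,I_k)\rangle,$$

where $K$ is the maximum of $\beta/[2r(a)]$ over $Q\times[0,1]$. We apply this repeatedly to neighborhoods, starting from $h_j\in I_0$, and finally to the whole population. We get

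$$\langle\operatorname{dist}(X,I_k)\rangle\le(1+K+\dots+K^{k-1})/\sqrt d.$$

Choosing first $k$ and then $d_0$ large proves Eq. (10).

## Appendix C: Derivation of Eq. (14)

All node values lie in $[x_-,x_+]$. It therefore suffices to work on the compact set $Q'\subset Q$ where $x_+-x_-\ge\varepsilon$. There we rescale $[x_-,x_+]$ to $[0,1]$ by an increasing affine map. Then $F$ becomes a decreasing homeomorphism $G_\theta$ of $[0,1]$, with a fixed point $\tau(\theta)\in(0,1)$. By Appendix A and Dini's theorem,

$$G_\theta^{2k}(t)\to\mathbf 1[t>\tau(\theta)],\qquad G_\theta^{2k+1}(t)\to\mathbf 1[t<\tau(\theta)],\tag{C1}$$

uniformly on $\{(\theta,t):|t-\tau(\theta)|\ge\delta\}$ for each $\delta>0$.

Let $\mathcal C$ be the uniformly closed convex hull of the rescaled node values of all circuits, regarded as functions on $Q'$. It contains $0$ and $1$, and hence all constants in $[0,1]$.

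Write $Gg$ for the function $\theta\mapsto G_\theta(g(\theta))$. If $g$ is a rational convex combination of node values, then $Gg$ is the rescaled output of a circuit: concatenate the circuits involved and add one node. By uniform continuity, $g\in\mathcal C$ implies $Gg\in\mathcal C$.

We show that $\mathcal C$ contains every continuous function $Q'\to[0,1]$, following the pattern of the Stone–Weierstrass theorem.

**1. Removing the dependence of the threshold on $\theta$.** Choose $\lambda>0$ with $\lambda\le\tau\le1-\lambda$ on $Q'$, and fix $v\in[0,1]$. The interval $J=[\lambda v,\,1-\lambda+\lambda v]$ contains every $\tau(\theta)$. By Eq. (C1),

$$\frac1{1-\lambda}\int_JG_\theta^{2k+1}(t)\,dt\longrightarrow\frac{\tau(\theta)-\lambda v}{1-\lambda}$$

uniformly on $Q'$. The left-hand side belongs to $\mathcal C$, as a uniform limit of Riemann sums, so the right-hand side does too. By convexity, $\tau+\lambda(g-v)\in\mathcal C$ for every $g\in\mathcal C$.

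Applying Eq. (C1) to this function gives members of $\mathcal C$ that approximate $\mathbf 1[g>v]$, and others that approximate $\mathbf 1[g<v]$, uniformly where $|g-v|\ge\delta$.

**2. Distinguishing two parameter values.** Suppose $G_\theta=G_{\theta'}$. Then an increasing affine map $\ell$ satisfies $\ell\circ F_\theta=F_{\theta'}\circ\ell$ on an interval, and hence on $\mathbb R$ by analyticity. Both $F_\theta$ and $F_{\theta'}$ have range $(0,1)$, so $\ell$ is the identity and $F_\theta=F_{\theta'}$.

However, $F$ determines $\theta$. We have $\beta=-\lim_{h\to\infty}h^{-1}\ln F(h)$. The solution of $F(h)=1/2$ is $A+\rho/2$, and the slope there is $-\beta/(2+2\alpha)$, which gives $\rho$. Thus for $\theta\ne\theta'$, some constant $t$ gives a function $Gt\in\mathcal C$ with different values at $\theta$ and $\theta'$.

**3. Separating closed sets.** Call closed sets $E,E'\subset Q'$ *separated* if, for each $\delta>0$, some $g\in\mathcal C$ has $g\ge1-\delta$ on $E$ and $g\le\delta$ on $E'$. By step 1 this relation is symmetric, and it holds whenever some $g\in\mathcal C$ has $\min_Eg>\max_{E'}g$.

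If $E$ is separated from each of $E'_1,\dots,E'_k$, average the $k$ corresponding functions. The average is at least $1-\delta$ on $E$, and at most $1-(1-\delta)/k$ on the union of the $E'_i$. Taking $\delta$ small shows that $E$ is separated from this union.

Now let $E$ and $E'$ be disjoint and closed. By step 2, distinct points have separated closed neighborhoods. Covering $E'$ by finitely many of these, we find that each point of $E$ has a closed neighborhood separated from $E'$. A finite cover of $E$ then shows that $E$ and $E'$ are separated.

**4. Approximation.** Let $\varphi:Q'\to[0,1]$ be continuous. For $i=1,\dots,k$, choose $g_i\in\mathcal C$ with $g_i\ge1-\delta$ on $\{\varphi\ge i/k\}$ and $g_i\le\delta$ on $\{\varphi\le(i-1)/k\}$. A constant serves if either set is empty. The average of the $g_i$ is within $1/k+\delta$ of $\varphi$. Hence $\varphi\in\mathcal C$.

Finally, take $\varphi(\theta)=G_\theta^{-1}(\tilde f(\theta))$, where $\tilde f$ is the rescaled target. Approximate $\varphi$ by a rational convex combination $g$ of node values. The circuit with output $Gg$ proves Eq. (14).

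## Appendix D: Derivation of Eq. (12)

**1. The network.** Fix a circuit that satisfies Eq. (14) with error $\varepsilon/2$. Let $M\ge2$ be a multiple of the denominators of its weights, and put

$$n=M^{8R},\qquad m_k=M^{2(R-k)+1}\quad(3\le k\le R).$$

Take blocks $B_1,\dots,B_{R-1}$ of size $n$, each labeled by the residues modulo $n$. Take a block $B_R$ of size $Mn$, in which every label occurs $M$ times. Join $B_1$ completely to $B_2$. For $k\ge3$ and $l<k$, join each individual with label $i$ in $B_k$ to those with labels $i+1,\dots,i+w_{kl}m_k$ in $B_l$.

This network is connected and has $d\ge M$. For $k\ge3$, each member of $B_k$ has $m_k$ neighbors in earlier blocks and at most $M\sum_{l>k}m_l\le2m_k/M$ in later ones. Each member of $B_1\cup B_2$ has at most $2Mm_3\le n^{1/4}$ neighbors outside $B_1\cup B_2$.

Suppose Eq. (12) fails for arbitrarily large $M$. Choose violating parameters $\theta_M$, initial distributions and times $T\ge(\ln N)^2$. Pass to a subsequence with $\theta_M\to\theta\in Q$. All limits below are taken along this sequence. Unless marked by $M$, the quantities $F$, $r$, $x_\pm$ and $\xi_k$ refer to $\theta$.

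**2. Equilibria of the first two blocks.** Let $y=(y_1,y_2)=(s_{B_1},s_{B_2})$ and $b(x,h)=r(h)[F(h)-x]$. For $j\in B_1$ we have $|h_j-y_2|\le n^{-3/4}$. Therefore

$$\mathcal Ly_1=b_M(y_1,y_2)+O(n^{-3/4}),\tag{D1}$$

and likewise with the indices exchanged. The jumps of $y$ have size $1/n$ and total rate at most $2n$. So for any $C^2$ function $\varphi$, uniformly in the state,

$$\mathcal L\varphi(y)=b(y_1,y_2)\,\partial_1\varphi+b(y_2,y_1)\,\partial_2\varphi+o(1).\tag{D2}$$

Let $H$ be a strictly decreasing $C^1$ function on $[0,1]$ that equals $F^{-1}$ on $F([0,1])$. We use a Lyapunov function of the Cohen–Grossberg type [17],

$$V(y)=y_1y_2-\int_0^{y_1}H(x)\,dx-\int_0^{y_2}H(x)\,dx.$$

We have

$$b(y_1,y_2)\,\partial_1V=r(y_2)\,[F(y_2)-y_1]\,[H(F(y_2))-H(y_1)]\le0,$$

with equality only if $y_1=F(y_2)$. The other term is analogous. Thus $\mathcal LV=-W(y)+o(1)$, where $W\ge0$ is continuous and vanishes only at $(x_-,x_+)$, $(x_+,x_-)$ and $(x^*,x^*)$. Equation (2) gives $\langle W\rangle_T\to0$, so the time-averaged distribution of $y$ concentrates at these points.

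**3. Excluding the saddle.** Suppose $\kappa>1$. We show that $(x^*,x^*)$ carries no mass in the limit. Related results for stochastic approximation appear in Ref. [18], but we argue directly.

Write

$$b_M(y_1,y_2)-b_M(y_2,y_1)=\gamma_M(y)\,(y_1-y_2),$$

where $\gamma_M$ is the mean of $\partial_1b_M-\partial_2b_M$ along the segment from $(y_2,y_1)$ to $(y_1,y_2)$. The functions $\gamma_M$ converge uniformly to a continuous function $\gamma$, with

$$\gamma(x_\pm,x_\mp)=0,\qquad\gamma^*:=\gamma(x^*,x^*)=r(x^*)(\kappa-1)>0.$$

Let $\zeta=\sqrt n\,(y_1-y_2)$. By Eq. (D1), $\mathcal L\zeta=\gamma_M\zeta+O(n^{-1/4})$. The jumps of $\zeta$ are $\pm n^{-1/2}$. Their total rate is $n\nu$, where $\nu_0\le\nu\le2$ for a constant $\nu_0>0$.

Put $L=4/\gamma^*$, $\psi(\zeta)=\frac12\ln(L+\zeta^2)$ and $v=\zeta^2/(L+\zeta^2)$. The first three derivatives of $\psi$ are bounded. Taylor's formula gives, uniformly in the state,

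$$\mathcal L\psi=\gamma(y)\,v+\frac\nu{2L}\big[(1-v)^2-v(1-v)\big]+o(1).$$

Let $O^*$ be a fixed neighborhood of $(x^*,x^*)$ on which $\gamma\ge\gamma^*/2$. On $O^*$,

$$\mathcal L\psi\ge\frac{\gamma^*}4v+\frac{\nu_0\gamma^*}8(1-v)^2+o(1)\ge c+o(1)$$

for a constant $c>0$. Given $\delta>0$, choose small neighborhoods of $(x_\pm,x_\mp)$ on which $|\gamma|\le\delta$. On them $v\to1$, so $\mathcal L\psi\ge-\delta+o(1)$. The remaining states have vanishing mass by step 2, and $\mathcal L\psi$ is bounded.

The range of $\psi$ has length $O(\ln n)$, so Eq. (2) gives $\langle\mathcal L\psi\rangle_T\to0$. Hence $c\limsup\langle\mathbf 1[y\in O^*]\rangle_T\le\delta$. Since $\delta$ is arbitrary, $y$ concentrates at $(x_-,x_+)$ and $(x_+,x_-)$.

**4. Propagation through the blocks.** If $\kappa>1$, choose a smooth $\chi(y)\in[0,1]$ with $\chi(x_-,x_+)=1$ and $\chi(x_+,x_-)=0$. If $\kappa\le1$, take $\chi=1$. One switch changes $\chi$ by $O(1/n)$. Also, $\langle|\mathcal L\chi|\rangle_T\to0$ by Eq. (D2), because the drift vanishes where $y$ concentrates.

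Put $a_1=\xi_2$, $a_2=\xi_1$ and $a_k=\sum_lw_{kl}\xi_l$ for $k\ge3$, so that $\xi_k=F(a_k)$ for every $k$. We claim that

$$\max_{j\in B_k}\big\langle\chi\,|h_j-a_k|\big\rangle_T\to0.\tag{D3}$$

For $k=1,2$, this follows from steps 2 and 3. Let $k\ge3$ and assume the claim for all earlier blocks. For $j\in B_k$ and $w_{kl}>0$, let $U_l$ be the set of neighbors of $j$ in $B_l$. Its size $w_{kl}m_k$ tends to infinity, and $F_M(a_l)\to\xi_l$. Equation (B1) with $a=a_l$ and both signs therefore gives $\langle\chi|s_{U_l}-\xi_l|\rangle_T\to0$, uniformly in $j$. Since $|h_j-\sum_lw_{kl}s_{U_l}|\le2/M$, Eq. (D3) follows.

We apply Eq. (B1) once more, with $U=B_R$. As $|X-s_{B_R}|\le R/M$, we get

$$\langle\chi\,|X-\xi_R|\rangle_T\to0.$$

The same argument with $1-\chi$ gives $\langle(1-\chi)|X-\xi'_R|\rangle_T\to0$, where $\xi'_k$ denotes the node values with the two inputs exchanged.

Finally, $F_{\bar\theta}(1-h)=1-F_\theta(h)$ implies $x_\pm(\bar\theta)=1-x_\mp(\theta)$. By induction along the circuit, $\xi'_k(\theta)=1-\xi_k(\bar\theta)$. The mirror symmetry of $f$ now yields

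$$|\xi'_R(\theta)-f(\theta)|=|\xi_R(\bar\theta)-f(\bar\theta)|\le\varepsilon/2.$$

Both outputs are thus within $\varepsilon/2$ of $f(\theta)$, so $\limsup\langle|X-f(\theta_M)|\rangle_T\le\varepsilon/2$. This contradicts the choice of the sequence. Equation (12) therefore holds for all sufficiently large $M$.
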